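# Deep P-Splines of Bounded Size: Exact Minimax Rates for Arbitrarily Many Knots

Claude

*Autonomous unpublished manuscript*

## Abstract

A deep P-spline (DPS) is a network of B-spline expansions fitted with a difference penalty. Hung, Lin and Calhoun (2025) bound its prediction error in hierarchical composition models by $N(\log n)^5n^{-2p/(2p+K_{\rm eff})}$, where $N$ is the number of knots. This study removes both the factor $N$ and the logarithm. We fit the network with a small amount of noise in each layer and prove an oracle inequality in which every layer contributes its own effective dimension, with no product of Lipschitz constants. A network whose number of neurons does not grow with $n$ then attains the exact minimax rate, for every design distribution and for arbitrarily many knots. Minimizing the same criterion over the tuning parameters gives adaptation to the smoothness and the structure of the target. With sparse input weights, the input dimension enters only through an additive logarithmic term. Without training noise, the bound is still uniform in the knots, at the cost of an arbitrarily small power of $n$.

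*Keywords:* Difference penalty; Hierarchical composition model; Minimax rate; Noise injection; Oracle inequality

## 1 Introduction

Deep networks estimate compositions of low-dimensional smooth functions at rates whose exponent does not involve the input dimension (Schmidt-Hieber, 2020; Kohler and Langer, 2021). These results require the number of neurons to grow with the sample size at a suitable speed. The DPS method of Hung et al. (2025) aims to avoid this choice. It gives each neuron a rich B-spline expansion and lets the difference penalty of Eilers and Marx (1996) control the complexity. Their Theorem 5.1 bounds the prediction error by

$$N(\log n)^5\,n^{-2p/(2p+K_{\rm eff})}. \tag{1}$$

Since (1) grows linearly in $N$, it does not show that the penalty can replace the selection of knots.

Table 1 summarizes related bounds. Logarithms can be avoided by abstract model selection for composite functions (Baraud and Birgé, 2014), and by roughness penalties when the components are univariate (Horowitz and Mammen, 2007). Nagler (2026) removes them for ReLU networks on Hölder balls. Bagrow (2026) gives a bound of order $n^{-4/5}$, uniform in the grid, for curvature-penalized spline networks and targets that are themselves such networks. We know of no earlier result in which a network of bounded size attains the exact rate for compositions of multivariate functions.

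| Literature | Target | Factor over the minimax rate | Number of neurons |
|---|---|---|---|
| Schmidt-Hieber (2020) | Compositions | $(\log n)^3$ | Grows |
| Kohler and Langer (2021) | Compositions | $(\log n)^6$ | Grows |
| Hung et al. (2025) | Compositions | $N(\log n)^5$ | Not specified |
| Liu et al. (2025) | Univariate components | $(\log n)^{2p/(2p+1)}$ | Bounded |
| Nagler and Langer (2026) | Compositions | A power of $\log n$ | Grows |
| Nagler (2026) | Hölder ball | $1$ | Grows |
| Theorem 4.1 | Compositions | $1$, for all large $N$ | Bounded |

**Table 1:** Convergence rates of network regression estimators.

Two ingredients lead to our result. The first is a construction that stores the one-dimensional slices of a multivariate function side by side in a single spline. The difference penalty of that spline matches the entropy of the Hölder ball up to a constant. Addressing a univariate function by a cell index goes back to Kolmogorov's superposition theorem (see Schmidt-Hieber, 2021), and Nagler (2026) uses a related row-by-row flattening of Taylor coefficients.

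Such splines are steep, so the usual covering argument, which multiplies Lipschitz constants across layers, loses a power of $n$. The second ingredient removes this loss by adding noise to every layer during training. Layer-wise noise appears in the latent variable model that Hung et al. use for tuning. Fathollah Pour and Ashtiani (2022) showed that it controls covering numbers of compositions, using total variation distance. We use likelihood ratios instead. They compare the *excess risks* of nearby networks up to a constant factor, and this gives a fast rate without a logarithm.

Section 2 defines the estimator. Section 3 gives the oracle inequality for tuning and structure selection, and Section 4 the convergence rates. Section 5 concludes, and the proofs are in Appendices A–D.

## 2 Proposed Method

We observe $n\ge3$ independent copies of $(X,Y)$, where $X\in\mathcal X\subset\mathbb R^d$ and

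$$Y=h(X)+\zeta,\qquad |h|\le1,\qquad \mathbf E[\zeta\mid X]=0,\qquad \mathbf E[e^{\zeta^2/v^2}\mid X]\le2 .$$

The design distribution $P_X$ is arbitrary. For $1\le s\le d$, let $\mathcal A_s$ be the set of $a\in\mathbb R^d$ with at most $s$ nonzero entries and $\sup_{x\in\mathcal X}|a^\top x|\le1$. The choice $s=d$ imposes no sparsity.

### 2.1 Spline Networks with Layer-wise Noise

Fix a degree $q\ge1$ and an integer $N>q$. Let $\mathcal B_q$ be the cardinal B-spline of degree $q$, supported on $[0,q+1]$. The P-spline basis on $[-1,1]$ is

$$B_k(t)=\mathcal B_q\Big(\frac{t-t_k}{\delta_N}\Big),\qquad \delta_N=\frac2{N-q},\qquad t_k=-1+(k-q-1)\delta_N,\qquad 1\le k\le N.$$

These functions are nonnegative and sum to one. Put $\phi(t)=\max\{-1,\min(t,1)\}$. A network with $L\ge2$ layers of $W$ neurons is defined by

$$
z_{j,1}=a_j^\top x,\qquad
z_{j,\ell}=\sum_{i=1}^W\sum_{k=1}^N\omega_{ij\ell,k}\,B_k(u_{i,\ell-1})\quad(\ell\ge2),\qquad
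u_{j,\ell}=\phi(z_{j,\ell}+\sigma_\ell\xi_{j,\ell}), \tag{2}
$$

with output $F(x;\xi)=u_{1,L}$. Here $a_j\in\mathcal A_s$ and $\|\omega_{ij\ell}\|_\infty\le n$. We call $\sum_k\omega_{ij\ell,k}B_k$ an *edge function*. The $\xi_{j,\ell}$ are independent with density $e^{-|t|}/2$, and each $\sigma_\ell$ lies in $\{1,\frac12,\frac14,\dots\}$.

This is the DPS model with the basis applied to each coordinate of the previous layer, a clipping activation and a fixed output weight. Some normalization of this kind is needed. With ReLU activations and free output weights, one can shrink the last spline layer and enlarge the output weights. This sends the penalty of that layer to zero without changing the fit.

### 2.2 Difference Penalty

Let $\mathbf D_r$ be the difference matrix of order $r$, where $1\le r<N$, and put $J_\ell=\sum_{i,j}\|\mathbf D_r\omega_{ij\ell}\|^2$. For given $\lambda_\ell>0$, the weights are fitted by minimizing

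$$\sum_{i=1}^n\mathbf E_\xi\{Y_i-F(X_i;\xi)\}^2+\sum_{\ell=2}^L\lambda_\ell J_\ell . \tag{3}$$

At $\xi=0$ this is the objective of Hung et al.

After fitting, we draw one new $\xi^*$ and report $\hat h=\hat F(\cdot\,;\xi^*)$. The numbers $\sigma_\ell\xi^*_{j,\ell}$ act as fixed biases, so $\hat h$ is an ordinary spline network. Expectations involving $\hat h$ include this draw. By Jensen's inequality, our bounds also hold for the average $\mathbf E_\xi\hat F(\cdot\,;\xi)$.

## 3 Tuning and Network Structure Selection

A *tuning* is a list $\tau=(r,L,W,s,(\sigma_\ell),(\lambda_\ell))$, and $\theta$ denotes a tuning together with weights. Define the effective dimension of layer $\ell\ge2$ and of the whole network by

$$\mathrm{df}_\ell=N(\lambda_\ell\sigma_\ell^2)^{-1/(2r-1)},\qquad
\mathrm{df}(\tau)=A^2\Big\{s\log\frac{ed}{s\sigma_1}+\sum_{\ell=2}^L\Big(\mathrm{df}_\ell+\log\frac n{\sigma_\ell}\Big)\Big\}.$$

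Here $A=c_rL^2W^4$, and $c_r\ge r$ is the constant of Lemma A.1, which depends on $r$ alone. We have not optimized $A$. The selection criterion is

$$\mathcal C(\theta)=\sum_{i=1}^n\mathbf E_\xi\{Y_i-F_\theta(X_i;\xi)\}^2+\mathrm{pen}(\theta),\qquad
\mathrm{pen}(\theta)=\sum_{\ell=2}^L\lambda_\ell J_\ell+\kappa\,\mathrm{df}(\tau). \tag{4}$$

For a fixed tuning, minimizing (4) is the same as minimizing (3). Write

$$\mathcal R(\theta)=\mathbf E_\xi\int\{F_\theta(x;\xi)-h(x)\}^2P_X(dx).$$

**Theorem 3.1 (Oracle inequality).** *There is a universal constant $\kappa_0\ge1$ with the following property. Let $\kappa\ge\kappa_0(1+v^2)^2$, and let $\Theta$ be any nonrandom set of parameters. Suppose that $\hat\theta\in\Theta$ is measurable and $\mathcal C(\hat\theta)\le\inf_\Theta\mathcal C+\Delta$, where $\Delta\ge0$ may be random. Then*

$$\mathbf E\int(\hat h-h)^2dP_X=\mathbf E\,\mathcal R(\hat\theta)\le2\inf_{\theta\in\Theta}\Big\{\mathcal R(\theta)+\frac{\mathrm{pen}(\theta)}n\Big\}+\frac{2\,\mathbf E\Delta}n .$$

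The proof is in Appendices A and B. Each $\mathrm{df}_\ell$ depends only on the penalty and the noise of its own layer, however steep the later layers are. An increase in $N$ is offset exactly by taking $\lambda_\ell\propto N^{2r-1}$.

## 4 Convergence Theorems

### 4.1 Exact Rate of the Prediction Error

**Definition 4.1.** Let $p\ge1$. A function $g:\mathbb R^K\to\mathbb R$ is *$(p,C)$-smooth* if its partial derivatives of orders $0,\dots,\lceil p\rceil-1$ are bounded by $C$, and those of order $\lceil p\rceil-1$ are Hölder continuous with exponent $p-\lceil p\rceil+1$ and constant $C$.

**Definition 4.2.** Let $\mathcal P\subset[1,\infty)\times\mathbb N$ be finite and nonempty. The class $\mathcal H(\mathcal P,C,V,s)$ consists of the last terms of all lists of at most $V$ functions $f_1,f_2,\dots:\mathcal X\to[-1,1]$ in which each $f_j$ has one of the following forms:

* (a) $f_j(x)=a^\top x$ with $a\in\mathcal A_s$;
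* (b) $f_j$ is a linear combination of earlier terms, with coefficients in $[-C,C]$;
* (c) $f_j=g(f_{i_1},\dots,f_{i_K})$ with $i_1,\dots,i_K<j$, where $g$ is $(p,C)$-smooth and $(p,K)\in\mathcal P$.

After rescaling, this covers the hierarchical composition models of Kohler and Langer (2021). It also allows the linear indices and sums in Definition 5.2 of Hung et al. We read $K_{\rm eff}$ in (1) as the number $K$ of arguments of a component. The remaining conditions for (1) are in a supplement that we have not seen, and we use only the conditions stated here.

Let $\bar p$ and $\bar K$ be the largest $p$ and $K$ occurring in $\mathcal P$, and put

$$\varphi_n=\max_{(p,K)\in\mathcal P}n^{-2p/(2p+K)},\qquad \varepsilon=\sqrt{\varphi_n},\qquad T=n\varphi_n .$$

Fix integers

$$r\ge\bar p,\qquad L\ge3V+1,\qquad W\ge V+2(4r+2)^{\bar K-1}, \tag{5}$$

none of which depends on $n$ or $d$. Let $\lfloor\cdot\rfloor_2$ denote rounding down to a power of two. The reference tuning $\tau^*$ has these $r,L,W$, the sparsity $s$ of the class, and, for $\ell\ge2$,

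$$\sigma_1=\lfloor\sqrt{s/n}\rfloor_2,\qquad
\sigma_\ell=\begin{cases}\lfloor\varepsilon^{1-1/r}/T\rfloor_2,&\ell\equiv2\pmod 3,\\ \lfloor\varepsilon\rfloor_2,&\text{otherwise},\end{cases}\qquad
\lambda_\ell=\sigma_\ell^{-2}(N/T)^{2r-1}. \tag{6}$$

**Theorem 4.1 (Exact rate for DPS).** *Let $s\le\min(d,n)$, $\kappa\ge\kappa_0(1+v^2)^2$ and $N>\max(q,r)$. Suppose that*

$$N\ge n,\qquad\text{or}\qquad q\ge r-1\ \text{ and }\ N\ge n\varphi_n . \tag{7}$$

*Let $\mathcal T$ be any set of tunings containing $\tau^*$. Let $\hat\theta$ minimize (4), to within $1$, over all weights and all tunings in $\mathcal T$. Then for every $P_X$ and every $h\in\mathcal H(\mathcal P,C,V,s)$,*

$$\mathbf E\int(\hat h-h)^2dP_X\le c\,\Big\{\varphi_n+\frac sn\log\frac{e\,d\,n}{s^2}\Big\}, \tag{8}$$

*where $c$ depends only on $\mathcal P,C,V,q,r,L,W$ and $\kappa$. In particular, $c$ does not depend on $N$, $d$ or $s$.*

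The proof is in Appendix C. Three choices of $\mathcal T$ are of interest.

1. If $\mathcal T=\{\tau^*\}$, the estimator minimizes (3) over a network of bounded size.
2. If $r,L,W$ are fixed and the rest is selected by (4), one network of bounded size attains (8) simultaneously for all classes satisfying (5).
3. If $\mathcal T$ contains all tunings and $N\ge n$, one estimator attains (8) for every $\mathcal P,C,V$ and $s$. It needs only an upper bound on $v$. The spline degree may be $q=1$, whatever the smoothness of $h$.

### 4.2 Optimality and the Input Dimension

Let $X$ be uniform on $\mathcal X=[-1,1]^d$, let the errors be Gaussian, and suppose that $d\ge\bar K$ and $V>\bar K$. For each $(p,K)\in\mathcal P$, the class then contains a Hölder ball of smoothness $p$ in the first $K$ coordinates. The minimax squared $L_2$ risk on such a ball is of order $n^{-2p/(2p+K)}$ (Stone, 1982). Hence no estimator improves on the term $\varphi_n$.

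The bound (8) is therefore exactly minimax whenever $s\log(edn/s^2)=O(n\varphi_n)$. This includes every fixed $d$. For fixed $s$, it also includes $d$ as large as $\exp(n\varphi_n)$. The theorem thus reaches the high-dimensional, small-sample setting that Hung et al. leave for future work.

### 4.3 Fitting without Noise

The factor $N$ can also be removed for the original objective, with a loss that vanishes as the penalty order increases.

**Theorem 4.2.** *Let $r\ge\max(2,\bar p)$ and $L=3V+1$, and let $W$ satisfy (5). Let $s\le\min(d,n)$, $N\ge n$, $N>\max(q,r)$ and $\lambda=(N/T)^{2r-1}$. Suppose that $\tilde h=F(\cdot\,;0)$ minimizes*

$$\sum_{i=1}^n\{Y_i-F(X_i;0)\}^2+\lambda\sum_{\ell=2}^LJ_\ell$$

*to within $1$ over the networks (2). Then for every $P_X$ and every $h\in\mathcal H(\mathcal P,C,V,s)$,*

$$\mathbf E\int(\tilde h-h)^2dP_X\le c\,\Big\{n^{4L/(2r-1)}\varphi_n+\frac{s\log(dn)}n\Big\},$$

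*where $c$ depends only on $\mathcal P,C,V,q,r,W$ and $v$.*

The proof is in Appendix D. Because $L$ does not depend on $r$, the exponent $4L/(2r-1)$ can be made arbitrarily small.

## 5 Conclusion and Future Works

With layer-wise noise, the difference penalty can replace the selection of both neurons and knots. A DPS of bounded size attains the exact minimax rate however many knots it has, and one criterion tunes it adaptively.

Three questions remain open. We do not know whether the noise-free objective can attain the exact rate at bounded size. Our construction needs $r\ge\bar p$, so a penalty order fixed in advance covers smoothness only up to that order. Finally, the theorems concern approximate global minimizers, and they do not show that gradient descent or an ECM algorithm finds one.

## Appendix A: Covering Numbers

**Lemma A.1.** *For each $r\ge1$ there is $c_r\ge r$ such that, for all $N>r$, $R\ge0$ and $0<\delta\le1$, the set*

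$$\{\omega\in\mathbb R^N:\ \|\omega\|_\infty\le n,\ N^{2r-1}\|\mathbf D_r\omega\|^2\le R^2\}$$

*is covered by at most $\exp[c_r\{(R/\delta)^{1/r}+\log(n/\delta)\}]$ sets of $\ell_\infty$-diameter at most $\delta$.*

*Proof.* On $[0,1]$ define $S_\omega(t)=\sum_k\omega_k\mathcal B_r((N-r)t-k+r+1)$. On each of the $N-r$ knot intervals, the $r+1$ active B-splines form a basis of the polynomials of degree at most $r$. This basis is the same on every interval, up to an affine change of variable. Also, $S_\omega^{(r)}$ is piecewise constant with values $(N-r)^r(\mathbf D_r\omega)_k$, up to a common sign. Therefore

$$\|S_\omega\|_\infty\le\|\omega\|_\infty\le C_r\|S_\omega\|_\infty,\qquad \|S_\omega^{(r)}\|_{L_2}^2=(N-r)^{2r-1}\|\mathbf D_r\omega\|^2, \tag{9}$$

and it suffices to cover the functions $S_\omega$ in sup norm.

Split $S_\omega$ into its Taylor polynomial of degree $r-1$ at zero and a remainder. The remainder is bounded by $R$, and its $r$-th derivative has $L_2$ norm at most $R$. By Birman and Solomjak (1967), such functions have sup-norm $\delta$-entropy $O((R/\delta)^{1/r})$.

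The polynomials lie in an $r$-dimensional ball of radius $n+R$. Its $\delta$-entropy is $O(\log(n/\delta)+\log(1+R/\delta))$. The inequality $\log(1+x)\le rx^{1/r}$ completes the proof. ∎

Call $(r,L,W,s,(\sigma_\ell))$ the *label* of $\theta$. For two parameters with the same label, put

$$\rho(\theta,\theta')=\sum_{j,\ell}\sigma_\ell^{-1}\|z^\theta_{j,\ell}-z^{\theta'}_{j,\ell}\|_\infty .$$

Here $z_{j,\ell}$ is viewed as a function of the input *of its own layer*, which ranges over $\mathcal X$ if $\ell=1$ and over $[-1,1]^W$ otherwise. For different labels, put $\rho=\infty$.

**Lemma A.2.** *For all $x\in\mathcal X$ and all measurable $G\ge0$,*

$$\mathbf E_\xi G(F_\theta(x;\xi))\le e^{\rho(\theta,\theta')}\,\mathbf E_\xi G(F_{\theta'}(x;\xi))$$

*whenever $\rho(\theta,\theta')<\infty$.*

*Proof.* The variables $w_{j,\ell}=z_{j,\ell}+\sigma_\ell\xi_{j,\ell}$ have joint density

$$\prod_{j,\ell}\frac1{2\sigma_\ell}\exp\Big(-\frac{|w_{j,\ell}-z^\theta_{j,\ell}|}{\sigma_\ell}\Big).$$

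In this formula $z^\theta_{j,\ell}$ is evaluated at $x$ if $\ell=1$, and at $(\phi(w_{i,\ell-1}))_i$ otherwise. At every point $w$, the logarithms of the densities for $\theta$ and $\theta'$ differ by at most $\rho(\theta,\theta')$. The output is $\phi(w_{1,L})$ in both cases. ∎

Define

$$y_\ell=\Big(\frac{N^{2r-1}J_\ell}{\sigma_\ell^2}\Big)^{1/(2r)},\qquad
\Gamma(\theta)=A\Big\{s\log\frac{ed}{s\sigma_1}+\sum_{\ell=2}^L\Big(y_\ell+\log\frac n{\sigma_\ell}\Big)\Big\}\ge1 .$$

**Lemma A.3.** *(i) If $\kappa\ge1$, then $\sqrt\kappa\,\Gamma(\theta)\le\mathrm{pen}(\theta)$.*

*(ii) For every integer $D\ge1$ and $0<\eta\le1$, the set $\Theta_D=\{\theta:\Gamma(\theta)\le D\}$ is covered by at most $e^{13D/\eta}$ sets of $\rho$-diameter at most $\eta$.*

*Proof.* (i) By definition, $\lambda_\ell J_\ell=y_\ell(y_\ell/\mathrm{df}_\ell)^{2r-1}$. Put $b=\sqrt\kappa A\ge1$. If $y_\ell\ge b\,\mathrm{df}_\ell$, then $by_\ell\le\lambda_\ell J_\ell$. Otherwise $by_\ell\le b^2\mathrm{df}_\ell$. Summing over $\ell$ and using $b\le b^2$ for the logarithmic terms gives the claim.

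(ii) On $\Theta_D$, each of $r,W,s$ is at most $D$. Writing $\sigma_\ell=2^{-k_\ell}$, we have $\sum_\ell(k_\ell+1)\le2\sum_\ell\log(e/\sigma_\ell)\le2D$. There are fewer than $4^D$ finite sequences of positive integers with sum at most $2D$. Hence at most $D^34^D\le e^{5D}$ labels occur.

Fix one of them and put $Q=LW^2$, so that $A=c_rQ^2$. We cover each edge function and each linear form of layer $\ell$ by sets of sup-norm diameter $\eta\sigma_\ell/Q$. The resulting product sets have $\rho$-diameter at most $\eta$.

For an edge, apply Lemma A.1 with $R=\sigma_\ell(D/A)^r$. Since $1\le\log(n/\sigma_\ell)\le D/A$, the logarithm of the number of sets is at most $3c_r(D/A)Q/\eta$. There are at most $Q$ edges, so together they contribute at most $3D/\eta$.

For a linear form there are at most $(ed/s)^s$ supports of size $s$. On each support, the admissible functions form the unit ball of a normed space of dimension at most $s$. This ball is covered by $(5/\delta)^s$ sets of diameter $\delta\le1$. The $W$ forms therefore contribute at most

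$$Ws\log\frac{5edQ}{s\sigma_1\eta}\le W\,\frac DA\Big(1+\log\frac{5Q}\eta\Big)\le\frac{5D}\eta .$$

Adding the contributions of labels, edges and linear forms proves (ii). ∎

## Appendix B: Proof of Theorem 3.1

Put $e_\theta(x)=\mathbf E_\xi\{F_\theta(x;\xi)-h(x)\}^2\le4$ and

$$l_\theta(X,Y)=\mathbf E_\xi\{Y-F_\theta(X;\xi)\}^2-\zeta^2=\mathbf E_\xi\big[(F_\theta-h)^2-2\zeta(F_\theta-h)\big].$$

Then $\mathbf E\,l_\theta=\mathcal R(\theta)$. Let $\Lambda(\theta)=\sum_il_\theta(X_i,Y_i)$. There are countably many labels, and for each label $l_\theta$ is continuous in finitely many weights. The suprema below are therefore measurable.

**Step 1: one cell.** Let $\mathcal U\subset\Theta_D$ have $\rho$-diameter at most $1$, and fix $\theta_0\in\mathcal U$. By Lemma A.2, $e^{-1}e_{\theta_0}\le e_\theta\le e\,e_{\theta_0}$ on $\mathcal U$.

For $\theta,\theta'\in\mathcal U$, the same lemma shows that the ratio of the two output distributions differs from $1$ by at most $e^\rho-1\le2\rho$. Since $|F-h|\le2$,

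$$|l_\theta-l_{\theta'}|\le2\rho(\theta,\theta')\cdot2(1+|\zeta|)\,\mathbf E_\xi|F_{\theta'}-h| .$$

With $U=7(1+|\zeta|)\sqrt{e_{\theta_0}(X)}$, we obtain

$$|l_\theta|\le U,\qquad |l_\theta-l_{\theta'}|\le\rho(\theta,\theta')\,U\qquad(\theta,\theta'\in\mathcal U). \tag{10}$$

Let $\pi_i$ be independent random signs. Put $Z=\sup_{\mathcal U}\sum_i\pi_il_\theta(X_i,Y_i)$ and $\|U\|^2=\sum_iU_i^2$. Given the data, (10) shows that this process has sub-Gaussian increments for the pseudometric $\|U\|\rho$. Dudley's entropy bound and Lemma A.3(ii) give

$$\mathbf E_\pi Z\le C_0'\|U\|\int_0^1\sqrt{D/\eta}\,d\eta=C_0\sqrt D\,\|U\|$$

with universal constants.

Changing $\pi_i$ changes $Z$ by at most $2U_i$. For $\beta>0$, the bounded differences inequality therefore gives

$$\mathbf E_\pi e^{2\beta Z}\le\exp\big(2\beta C_0\sqrt D\,\|U\|+2\beta^2\|U\|^2\big)\le\exp\big(D+C_1\beta^2\|U\|^2\big),\qquad C_1=C_0^2+2 .$$

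These two standard inequalities, and the symmetrization used below, can be found in Boucheron et al. (2013).

Take $\beta=c_0/(1+v^2)$ with a small universal $c_0$. We have $C_1\beta^2U^2\le\alpha(1+\zeta^2)$ with $\alpha=98C_1\beta^2e_{\theta_0}(X)$. If $c_0$ is small, then $\alpha(1+v^2)\le1$, and Jensen's inequality gives

$$\mathbf E[e^{\alpha(1+\zeta^2)}\mid X]\le e^\alpha2^{\alpha v^2}\le1+2\alpha(1+v^2).$$

Thus, for $c_0$ small enough,

$$\mathbf Ee^{C_1\beta^2U^2}\le\exp\{196C_1c_0\beta\,\mathcal R(\theta_0)\}\le\exp\{\beta\mathcal R(\theta_0)/(2e)\}.$$

By symmetrization and independence,

$$\mathbf E\exp\Big[\beta\sup_{\mathcal U}\{n\mathcal R(\theta)-\Lambda(\theta)\}\Big]\le\mathbf Ee^{2\beta Z}\le\exp\Big\{D+\frac{\beta n\mathcal R(\theta_0)}{2e}\Big\}.$$

Since $\mathcal R(\theta)\ge\mathcal R(\theta_0)/e$ on $\mathcal U$, it follows that

$$\mathbf E\exp\Big[\beta\sup_{\mathcal U}\{\tfrac n2\mathcal R(\theta)-\Lambda(\theta)\}\Big]\le e^D. \tag{11}$$

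**Step 2: all cells.** Let $Z^*=\sup_\theta\{\frac n2\mathcal R(\theta)-\Lambda(\theta)-\sqrt\kappa\,\Gamma(\theta)\}$, where the supremum is over all parameters. Each $\theta$ lies in $\Theta_D$ for $D=\lceil\Gamma(\theta)\rceil\le2\Gamma(\theta)$. Set $\kappa_0=(30/c_0)^2$, so that $\beta\sqrt\kappa\ge30$. By (11) and Lemma A.3(ii) with $\eta=1$,

$$\mathbf Ee^{\beta Z^*}\le\sum_{D\ge1}e^{13D}e^De^{-15D}<1 .$$

Hence $\mathbf EZ^*\le0$. For any $\theta\in\Theta$, Lemma A.3(i) and the definition of $\hat\theta$ give

$$\tfrac n2\mathcal R(\hat\theta)\le Z^*+\Lambda(\hat\theta)+\mathrm{pen}(\hat\theta)\le Z^*+\Lambda(\theta)+\mathrm{pen}(\theta)+\Delta .$$

Taking expectations proves the theorem. ∎

## Appendix C: Proof of Theorem 4.1

Constants in $\lesssim$ depend only on the quantities listed in the theorem. The risk never exceeds $4$, so we may assume that $n$ is large. The $\sigma_\ell$ are those of (6). For $\ell\ge2$ they satisfy $\sigma_\ell\ge\varepsilon/(2T)\ge1/(2n)$. Put $I=[-2q-1,2q+1]$, and let $\|\cdot\|_I$ be the sup norm on $I$.

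**Lemma C.1.** *For each $h\in\mathcal H(\mathcal P,C,V,s)$ there is a network of the form (2), with smooth edge functions in place of splines, that has the following properties.*

*(i) Every edge function $f$ of layer $\ell$ satisfies*

$$\|f\|_I\lesssim1,\qquad\|f'\|_I\lesssim n\sigma_\ell,\qquad\|f^{(r)}\|_I\lesssim\sigma_\ell T^r .$$

*(ii) Let $B\ge1$. If each $\sigma_\ell\xi_{j,\ell}$ is replaced by any number of modulus at most $B\sigma_\ell$, the output is within $O(B(\varepsilon+\sigma_1))$ of $h(x)$, uniformly in $x$.*

*Proof.* Reserve $V$ neurons per layer as *registers* for the functions $f_j$ of Definition 4.2, with $h$ in the first register. Terms of type (a) are computed in layer $1$. Any other term $f_j$ is computed in the block of layers $3j-1,3j,3j+1$. Registers are otherwise copied by identity edges, and unused edges are zero. A term of type (b) is formed by linear edges in the last layer of its block.

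Consider a term $g(u_1,\dots,u_K)$ of type (c), where $u\in[-1,1]^K$ is read from the registers. Put $m=\lceil\varepsilon^{-1/p}\rceil$. Since $T=\varepsilon^{-\max_{\mathcal P}K/p}$ and $p\le r$,

$$m^K\lesssim T,\qquad m^{-r}\le m^{-p}\le\varepsilon,\qquad\varepsilon T^r\ge1. \tag{12}$$

**Step 1: slices.** Choose a smooth $\chi$ supported in $(-1,1)$ with $\sum_{i\in\mathbb Z}\chi(t-i)=1$. Let $\mathcal L_0,\dots,\mathcal L_{r-1}$ be the Lagrange polynomials for the nodes $0,\dots,r-1$, and put

$$\psi(t)=\sum_{j=0}^{r-1}\chi(t+j)\mathcal L_j(t+j).$$

Then $\psi$ is supported in $[-r,r]$. For every polynomial $P$ of degree less than $r$,

$$\sum_{k\in\mathbb Z}P(k)\psi(t-k)=\sum_i\chi(t-i)\sum_jP(i+j)\mathcal L_j(t-i)=P(t).$$

For $k\in\mathbb Z^{K-1}$ define

$$g_k(t)=\sum_{i\in\mathbb Z}g(k/m,i/m)\,\psi(mt-i),\qquad
\tilde g(u)=\sum_{k\in\mathbb Z^{K-1}}g_k(u_K)\prod_{j<K}\psi(mu_j-k_j).$$

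At a given point, subtract from $g$ its Taylor polynomial of degree $\lceil p\rceil-1$, which these sums reproduce. Only boundedly many nodes contribute, and at each of them the remainder is $O(m^{-p})$. The same argument applies to the function $t\mapsto g(k/m,t)$. Hence

$$\|\tilde g-g\|_\infty\lesssim\varepsilon,\qquad\|g_k^{(i)}\|_\infty\lesssim m^{\max(i-p,\,0)}\quad(0\le i\le r). \tag{13}$$

**Step 2: one table for all slices.** For $a\in\{0,\dots,2r\}$, put $\Omega_a(t)=\sum_{k\equiv a}\psi(t-k)$, where congruences are modulo $2r+1$. Let $S_a$ be a smooth nondecreasing staircase that equals $k$ on $[k-r,k+r]$ for each $k\equiv a$, with $S_a(t)-t$ periodic. Then $|S_a(t)-t|\le r+1$.

Put $H=m+r+1$, $b=2H+1$ and $M=b^{K-1}$. The map $\iota(k)=\sum_{j<K}b^{j-1}k_j$ is injective on $\{-H,\dots,H\}^{K-1}$. Let $\chi_0$ be smooth, supported in $(-2,2)$ and equal to one on $[-1,1]$. For $\mathbf a\in\{0,\dots,2r\}^{K-1}$, define the addresses and the table by

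$$\alpha_{\mathbf a}(u)=\frac1M\Big\{\sum_{j<K}b^{j-1}S_{a_j}(mu_j)+\frac{u_K}4\Big\},\qquad
G(t)=\sum_{k\in\{-H,\dots,H\}^{K-1}}(\chi_0g_k)\big(4Mt-4\iota(k)\big).$$

We have $|\alpha_{\mathbf a}(u)|\le1/2$. The summands of $G$ have disjoint supports, so (13) and $1\le p\le r$ give

$$\|G\|_\infty\lesssim1,\qquad\|G'\|_\infty\lesssim M,\qquad\|G^{(r)}\|_\infty\lesssim M^rm^{r-p}. \tag{14}$$

Suppose that $\prod_{j<K}\Omega_{a_j}(mu_j)\ne0$. Then there is a unique $k\equiv\mathbf a$ with $|mu_j-k_j|\le r$ for all $j<K$. For this $k$ we have $S_{a_j}(mu_j)=k_j$, and so $G(\alpha_{\mathbf a}(u))=g_k(u_K)$. Consequently,

$$\tilde g(u)=\sum_{\mathbf a}G(\alpha_{\mathbf a}(u))\prod_{j<K}\Omega_{a_j}(mu_j). \tag{15}$$

For $K=1$, there is a single empty index $\mathbf a$, and $M=1$.

**Step 3: three layers.** The first layer of the block computes the addresses $\alpha_{\mathbf a}(u)$. The second computes

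$$w_{\mathbf a,\mathbf e}=\frac1{C_2}\Big\{\sum_{j<K}e_j\Omega_{a_j}(mu_j)+e_KG(\alpha_{\mathbf a})\Big\},\qquad\mathbf e\in\{-1,1\}^K,$$

where the constant $C_2$ makes $|w_{\mathbf a,\mathbf e}|\le1$. This takes $2(4r+2)^{K-1}$ neurons. The third layer computes

$$\frac{C_2^K}{2^KK!}\sum_{\mathbf a,\mathbf e}e_1\cdots e_K\,w_{\mathbf a,\mathbf e}^K ,$$

which equals (15) by the polarization identity. In each layer, every neuron is a sum of univariate functions of the preceding neurons, as required.

**Step 4: property (i).** Let $\sigma'\asymp\varepsilon^{1-1/r}/T$ be the noise level of the first layer of a block. Then $\sigma'T^r\asymp(\varepsilon^{1/r}T)^{r-1}$. By (12), this quantity is always $\gtrsim1$, and it is $\gtrsim m^{r-1}$ when $K\ge2$.

The edges of that layer are linear, or, if $K\ge2$, rescaled staircases. The $i$-th derivative of a staircase edge is $O(m^{i-1})$ for $i\ge1$, because $b^{j-1}/M\le1/m$. Together with $n\sigma'\ge1/2$, this proves (i) for the first layer.

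In the other two layers $\sigma_\ell\asymp\varepsilon$, so $n\sigma_\ell\gtrsim T\gtrsim M$. By (12) and (14),

$$\|G^{(r)}\|_\infty\lesssim(Mm)^rm^{-p}\lesssim\varepsilon T^r .$$

The edges $\Omega_a(m\,\cdot)$ occur only for $K\ge2$. Their first derivatives are $O(m)=O(M)$, and their $r$-th derivatives are $O(m^r)$, where $m^r\le\varepsilon m^{2r}\lesssim\varepsilon T^r$. All remaining edges are polynomials with bounded coefficients, and $\varepsilon T^r\ge1$. This proves (i).

**Step 5: property (ii).** Clipping never increases the distance to a point of $[-1,1]$. By (12), $M\lesssim T/m\le T\varepsilon^{1/r}$, so $M\sigma'\lesssim\varepsilon$. Also $\sigma'\le\varepsilon$.

Let $u$ be the values read at the entrance of a block. After its first layer, the addresses and the copied registers are within $B\sigma'$ of their unperturbed values. The edges of the second layer are $O(M)$-Lipschitz, and those of the third are $O(1)$-Lipschitz. By (13), the value passed to the final clipping is therefore $g(u)+O(B\varepsilon)$. Each copied register moves by $O(B\varepsilon)$.

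The components $g$ and the linear combinations are $O(1)$-Lipschitz, and layer $1$ introduces errors of at most $B\sigma_1$. Induction over the boundedly many blocks proves (ii). ∎

**Lemma C.2.** *For each $f\in C^r(\mathbb R)$ there is $\omega\in\mathbb R^N$ such that*

$$\|\omega\|_\infty\lesssim\|f\|_I,\qquad N^{2r-1}\|\mathbf D_r\omega\|^2\lesssim\|f^{(r)}\|_I^2,\qquad
\sup_{[-1,1]}\Big|f-\sum_k\omega_kB_k\Big|\lesssim N^{-\nu}\|f^{(\nu)}\|_I$$

*for all integers $1\le\nu\le\min(r,q+1)$.*

*Proof.* We use a standard quasi-interpolant. Every polynomial $P$ of degree at most $q$ has an expansion in the functions $\mathcal B_q(\cdot-k)$, $k\in\mathbb Z$. Its $k$-th coefficient is a fixed linear functional of $P(\cdot+k)$. It can therefore be written as $\sum_{i=0}^q\gamma_iP(k+i)$, with $\gamma_i$ depending only on $q$.

Put $\omega_k=\sum_i\gamma_if(t_k+i\delta_N)$. All the nodes lie in $I$, which gives the first bound. Each entry of $\mathbf D_r\omega$ is $O(\delta_N^r\|f^{(r)}\|_I)$, and $\delta_N\le2(q+1)/N$, which gives the second. The scheme is local and reproduces polynomials of degree $\nu-1$, so Taylor's theorem gives the third. ∎

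**Completion of the proof.** Apply Lemma C.2 to each edge of the network in Lemma C.1, and let $\theta^*$ be the resulting parameter with tuning $\tau^*$. Its coefficients are $O(1)$, hence at most $n$ for large $n$.

Each edge of layer $\ell$ changes by $O(\sigma_\ell)$. To see this, take $\nu=1$ in the first case of (7) and $\nu=r$ in the second. These changes and the noise together form perturbations allowed in Lemma C.1(ii), with $B\lesssim1+\|\xi\|_\infty$. Thus

$$|F_{\theta^*}(x;\xi)-h(x)|\lesssim(1+\|\xi\|_\infty)(\varepsilon+\sigma_1),\qquad N^{2r-1}J_\ell\lesssim\sigma_\ell^2T^{2r}. \tag{16}$$

The dimension of $\xi$ is bounded, so $\mathcal R(\theta^*)\lesssim\varphi_n+s/n$. By (6) and (16),

$$\lambda_\ell J_\ell\lesssim T,\qquad\mathrm{df}_\ell=T,\qquad\log\frac n{\sigma_\ell}\le\log(2n^2)\lesssim T,\qquad s\log\frac{ed}{s\sigma_1}\lesssim s\log\frac{edn}{s^2}.$$

Since $T/n=\varphi_n$, Theorem 3.1 with $\Delta=1$ gives (8). ∎

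## Appendix D: Proof of Theorem 4.2

We again assume that $n$ is large. Give every layer the noise level $\sigma=\lfloor n^{-2L}\rfloor_2$, set $\lambda_\ell=\lambda$, and take $\kappa=\kappa_0(1+v^2)^2$. Let $\Theta$ consist of the networks with this tuning and $\lambda\sum_\ell J_\ell\le n^2$.

We first show that this noise is negligible on $\Theta$. For an edge with coefficients $\omega$, (9) gives $\|S_\omega\|_\infty\le n$ and $\|S_\omega^{(r)}\|_{L_2}\le nT^{r-1/2}$. The Sobolev inequality on intervals of length $1/T$ yields

$$\|S_\omega'\|_\infty\lesssim T\|S_\omega\|_\infty+T^{3/2-r}\|S_\omega^{(r)}\|_{L_2}\lesssim nT\le n^2 .$$

The spline $S'_\omega$ has degree $r-1$ and coefficients $(N-r)\mathbf D_1\omega$. The stability bound in (9), applied in that degree, gives $N\|\mathbf D_1\omega\|_\infty\lesssim n^2$. Every edge function is therefore $O(n^2)$-Lipschitz, and

$$|F_\theta(x;\xi)-F_\theta(x;0)|\lesssim n^{2(L-1)}\sigma\|\xi\|_\infty\le n^{-2}\|\xi\|_\infty\qquad(\theta\in\Theta). \tag{17}$$

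On $\Theta$, the objective (3) and the noise-free objective thus differ by $O(n^{-2}\sum_i(1+|Y_i|))$.

By Markov's inequality, the event $\sum_iY_i^2+1\le n^2$ has probability $1-O(1/n)$. On this event, comparison with the zero network shows that the fitted weights lie in $\Theta$. They then minimize (4) over $\Theta$ up to a tolerance $\Delta$ with $\mathbf E\Delta\lesssim1$. Off this event, replace them by any minimizer of (4) over $\Theta$ to within $1$. This changes the expected error by $O(1/n)$.

The weights of $\theta^*$ satisfy $\lambda\sum_\ell J_\ell\lesssim T$ by (16), so they lie in $\Theta$. Since $\sigma$ is smaller than every noise level in (6), the first bound in (16) remains valid, and their risk is $O(\varphi_n+s/n)$. Finally,

$$\mathrm{df}_\ell=T\sigma^{-2/(2r-1)}\lesssim Tn^{4L/(2r-1)},$$

and the other terms of $\mathrm{df}(\tau)$ are $O(s\log(dn))$. Theorem 3.1 and (17) complete the proof. ∎
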